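# Gradient Starvation in Every Dimension: When Strong Features Suppress Weak Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient starvation occurs when strengthening one feature lowers a trained network's response to another. Pezeshki et al. established it for linearized binary classifiers with two features, to first order in a small coupling and for an approximation of the training equations. We treat the exact cross-entropy optimum with any number of features and classes and any coupling. Let $K$ be the label-signed tangent kernel. If $K^{-1}\mathbf 1$ has a negative entry, then below an explicit level of weight decay some feature starves a strictly weaker one. For almost every such coupling and small enough weight decay, every group of features starves its complement. If $K^{-1}\mathbf 1$ is positive, the effect is of lower order and can be absent. For random couplings in high dimension, starved features carry almost all of the response. Finally, at any level of weight decay, a generic dominant feature starves all others if and only if it classifies the training set by itself.

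## 1 Introduction

Pavlov reported that a dog conditioned on two simultaneous stimuli may learn to respond only to the stronger one, although the weaker one works well when trained alone [1]. Neural networks trained with cross-entropy behave similarly. Once one feature classifies an example confidently, that example supplies little gradient to the others. Tachet des Combes et al. [2] named this *gradient starvation* (GS).

Pezeshki et al. [3] formalized GS for linearized networks. Their main result, Theorem 2, concerns two features of strengths $s_1>s_2$, coupled by a rotation with a small parameter $\delta>0$. It states that the response to the second feature decreases with $s_1^2$. The proof approximates the dual equations, linearizes their fixed point, and keeps the first order in $\delta$. The authors expect the conclusion to extend to many features and classes whenever strengths differ and features are coupled.

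Unequal strengths and coupling turn out to be insufficient. We identify conditions that do force GS:

- We prove GS for any number of features and classes and any coupling, under one explicit condition on the kernel and an explicit bound on the weight decay (Thm. 1).
- We show that this condition separates two phases. In one, the graph of starving pairs is generically connected. In the other, every graph occurs, including the empty one (Thm. 2).
- We show that starved features carry almost all of the response under typical high-dimensional couplings (Thm. 3).
- For arbitrary weight decay, we extend the theorem of [3] to one strong feature among $n$ without approximation (Thm. 4), and characterize when a dominant feature starves all others (Thm. 5).

We begin with an example, then state the results and discuss earlier work. All proofs are in the appendix.

## 2 Two Phases of Starvation: A simple example

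The toy problem in Appendix B of [3] has two training points and the coupling

$$U=\begin{pmatrix}\sqrt{1-\delta^2}&-\delta\\ \delta&\sqrt{1-\delta^2}\end{pmatrix}\tag{1}$$

with $\delta=0.6$. Column $j$ lists the weights of feature $j$ in the two examples. Put $\rho=s_1^2/s_2^2\ge1$. As the weight decay $\lambda$ tends to zero, the limit (8) below gives, for the response to the weak feature,

$$\frac{z_2}{\log(1/\lambda)}\longrightarrow\begin{cases}1/5,&\rho\le 28/3,\\ 20/(9\rho+16),&\rho>28/3.\end{cases}$$

**The size of the effect has a threshold.** Below $28/3$, both examples are support vectors and GS does not affect the leading term. Above it, the first example ceases to be a support vector, and the normalized response falls toward zero. The experiment in [3] uses $\rho\le9$.

**The effect can be reversed.** For $\delta=-0.6$, the features are still coupled and unequal, but $z_2$ increases with $s_1$ (Cor. 1). A general theorem must therefore use the position of the features relative to the labels.

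## 3 Theoretical Results

Of the three assumptions listed in [3], we keep the linearized network. Theorems 1 and 2 drop the other two, namely two classes and two features.

### 3.1 Problem Setup and Starvation Coefficients

Let $m=M\theta\in\mathbb R^n$ be the vector of training margins. For binary labels, $M=Y\Phi_0$, where $Y$ is the diagonal label matrix and $\Phi_0$ is the network Jacobian at initialization. With $C\ge2$ classes, each example contributes a group $g$ of $C-1$ margins, namely its correct logit minus each other logit. The objective is

$$\ell(M\theta)+\frac\lambda2\|\theta\|^2,\qquad \ell(m)=\sum_g\log\Big(1+\sum_{k\in g}e^{-m_k}\Big),\qquad\lambda>0.$$

As in [3], the kernel $K=MM^T$ is assumed positive definite, and features are defined by the singular value decomposition $M=USV^T$. We take $n\ge2$ and call $U\in O(n)$ the *coupling*. Its columns are $u_1,\dots,u_n$. The squared *strengths* $t_j=s_j^2$ satisfy $t_1\ge\dots\ge t_n>0$.

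From now on $m$ denotes the margins at the optimum, and $z=U^Tm$ is the vector of *responses*. Derivatives in $t_i$ hold $U$, $\lambda$ and the other strengths fixed.

**Definition 1.** For $i\ne j$, let

$$\Gamma_{ij}=-\frac{t_i}{2t_j}\,\frac{\partial (z_j^2)}{\partial t_i}.$$

Feature $i$ **starves** feature $j$ if $\Gamma_{ij}>0$.

The sign of a singular vector is arbitrary. Once it is chosen so that $z_j>0$, this is the definition $dz_j/d(s_i^2)<0$ of [3].

The squared component of the optimal parameter along feature $j$ is $z_j^2/t_j$. Thus $\sum_{i\in I,j\notin I}\Gamma_{ij}>0$ means that scaling up the strengths in $I$ reduces the parameter norm carried by the other features. In that case we say that $I$ starves its complement.

### 3.2 The Training Optimum

Let $\alpha=-\nabla\ell(m)$ be the dual variable used in [3, 4], and set

$$a=\alpha/\lambda,\qquad b=U^Ta,\qquad D=\nabla^2\ell(m),\qquad G=(K^{-1}+D/\lambda)^{-1}.$$

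Stationarity gives $m=Ka$, so $z_j=t_jb_j$.

**Lemma 1 (Reciprocity and sum rule).** *For $i\neq j$,*

$$\Gamma_{ij}=-b_ib_j\,u_i^TGu_j=\Gamma_{ji}.\tag{2}$$

*For every $x\in\mathbb R^n$, with $X=U\operatorname{diag}(x)U^T$,*

$$\sum_{i<j}\Gamma_{ij}(x_i-x_j)^2=(Xa)^TG(Xa)-(Ga)^TX^2a.\tag{3}$$

Starvation is therefore mutual, and the starving pairs form an undirected *starvation graph*.

### 3.3 Gradient Starvation Regime

Write $v_+$ and $v_-$ for the entrywise positive and negative parts of a vector $v$. Define

$$\kappa=\frac{t_1}{t_n},\qquad \varepsilon=\frac{t_n\,\|(K^{-1}\mathbf 1)_-\|}{\sqrt n}\in[0,1],\qquad L=\log\frac{t_n}{\lambda}.$$

The condition $\varepsilon>0$ says that some margin of the maximum-margin classifier exceeds the smallest one [5].

**Theorem 1 (Gradient starvation in every dimension).** *Suppose that $\varepsilon>0$ and*

$$L\ge\max\big\{\log(n(C-1)),\ 20\,\kappa^{3/2}\varepsilon^{-2}\big\}.$$

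*Then*

$$\frac{\varepsilon^2}{8}\,t_n\,nL^2\ \le\ \sum_{i<j}\Gamma_{ij}(t_i-t_j)^2\ \le\ 3\kappa^2\,t_n\,nL^2.$$

*In particular, some feature starves a strictly weaker feature.*

The coupling need not be small or generic. For fixed $\kappa$, $\varepsilon$ and $C$, the two bounds have the same order, and weight decay of order $t_n/n$ suffices.

The proof compares the two terms of (3) for $X=K$. Confidently classified examples make the first term of order $nL^2$. The exponential tail of cross-entropy keeps the second at most of order $nL$.

The next result gives a converse and shows how far starvation spreads.

**Theorem 2 (Two phases).** *Fix the strengths.*

*(a) For Haar-almost every $U$ with $\varepsilon>0$, and every nonempty proper set $I$ of features,*

$$\lim_{\lambda\to0}\ L^{-2}\sum_{i\in I,\ j\notin I}\Gamma_{ij}>0.$$

*Hence the starvation graph is connected for all small $\lambda$. In particular, every feature is starved, and for each $r<n$ the $r$ strongest features starve their complement.*

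*(b) If $\beta=K^{-1}\mathbf 1$ has positive entries, then with $w=U^T\beta$,*

$$\lim_{\lambda\to0}L^{-1}\Gamma_{ij}=-w_iw_j\sum_k\frac{U_{ki}U_{kj}}{\beta_k}.$$

*If the strengths are distinct, then for every graph on $n$ vertices there is a nonempty open set of such couplings, each of which has that starvation graph for all small $\lambda$.*

These cases cover almost every coupling. Thus, outside a null set, starvation of order $L^2$ occurs if and only if $K^{-1}\mathbf 1$ has a negative entry.

### 3.4 Typical Couplings

For the rest of Section 3, labels are binary. The unit vector $\mu=U^T\mathbf 1/\sqrt n$ lists the correlations of the features with the labels. We prescribe these correlations and the strengths, and choose the rest of the coupling at random. Put

$$\bar q=\sum_j\mu_j^2\,\frac{t_n}{t_j},\qquad \nu^2=\sum_j\mu_j^2\Big(\frac{t_n}{t_j}-\bar q\Big)^2.$$

The condition $\nu>0$ says that the label-correlated features do not all have the same strength.

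**Theorem 3 (Starvation is typical).** *Fix $\kappa_0$ and $\nu_0>0$. For each $n$, take strengths and a unit vector $\mu$ with $\kappa\le\kappa_0$ and $\nu\ge\nu_0$. Draw $U$ uniformly from the orthogonal matrices with $U^T\mathbf 1=\sqrt n\,\mu$. With probability tending to one as $n\to\infty$, the following hold simultaneously for all $\lambda\le t_n/n$:*

1. *The conclusion of Theorem 1 holds.*
2. *The set $F=\{j:\sum_{i\ne j}\Gamma_{ij}\le0\}$ of features not starved by their complement satisfies*
$$\sum_{j\in F}z_j^2\le\frac{c(\kappa_0,\nu_0)}{L^2}\,\|z\|^2.$$

So the expectation in [3], which fails for some couplings, is correct for typical ones.

### 3.5 Arbitrary Weight Decay

If all entries of $u_1$ are positive, the first feature classifies the training set by itself. This produces GS without any assumption that $\lambda$ is small.

**Theorem 4 (One strong feature).** *Suppose that $t_1>t_2=\dots=t_n$ and that the entries of $u_1$ are positive and not all equal. Then $\sum_{j\ge2}\Gamma_{1j}>0$ for every $\lambda>0$.*

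For $n=2$ this gives the theorem of [3] for the exact optimum and at finite coupling.

**Corollary 1.** *Let $U$ be given by (1), with $s_1>s_2$ and $\lambda>0$. Then $dz_2/d(s_1^2)<0$ for $0<\delta<1/\sqrt2$, and $dz_2/d(s_1^2)>0$ for $-1/\sqrt2<\delta<0$.*

With a larger gap, the other strengths may be arbitrary and the conclusion holds pair by pair.

**Theorem 5 (Dominant feature).** *Suppose that $U$ has no zero entry, that the entries of $u_1$ are distinct, and that $u_1^T\mathbf 1>0$. The following are equivalent.*

1. *All entries of $u_1$ are positive.*
2. *There is $\rho_U$ such that feature 1 starves every other feature whenever $t_1\ge\rho_U\max\{t_2,\lambda\}$.*
3. *There is $\rho_U$ such that the starvation graph is complete whenever $t_1\ge\rho_U\max\{t_2,\lambda\}$.*

*In that case, let $k$ index the smallest entry of $u_1$. As $t_1/\max\{t_2,\lambda\}\to\infty$,*

$$z_j=(1+o(1))\,\frac{U_{kj}}{U_{k1}^2}\,\frac{t_j}{t_1}\log\frac{t_1}{\lambda}.\tag{4}$$

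The hypotheses hold for almost every $U$ after choosing the sign of $u_1$.

**Proposition 1 (Limits of the results).**

*(a) Theorem 1 needs a condition on $\lambda$. There is a problem with $n=3$, $\varepsilon>0$ and no starving pair.*

*(b) For every $n$, there is a problem with $\varepsilon>0$ whose starvation graph has exactly $n-1$ edges for all small $\lambda$.*

*(c) For $n\ge3$, individual terms of the sum in Theorem 4 can be negative.*

## 4 Related Work and Discussion

**On gradient starvation.** The closest result is Theorem 2 of Pezeshki et al. [3], from whom we take the model and the notions of feature, strength and response. Their dual variable goes back to Jaakkola and Haussler [4]. The earlier analysis in [2] bounds the confidence gained on a rare feature in a two-feature model.

**On shortcuts and margins.** Puli et al. [6] prove that the maximum-margin classifier prefers a shortcut in a linear task with Gaussian noise, and note that their task lies outside the regime of [3]. They propose uniform margins as a remedy and interpret the spectral decoupling penalty of [3] in that way. Theorem 2 supports this view for general kernels, since leading-order starvation generically occurs exactly when the limiting margins are not uniform.

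Lim et al. [7] relate shortcuts to top eigenfunctions of the tangent kernel. LaBonte and Muthukumar [8] prove that a linear shortcut suppresses an XOR signal in a two-layer ReLU network trained by SGD. Their result concerns a nonlinear network on one family of distributions, while ours concern linearized networks on arbitrary data. We know of no earlier theorem that determines when GS in the sense of [3] occurs for general kernels.

**On the tools.** Convergence of weakly regularized logistic regression to the maximum-margin direction is due to Rosset et al. [9]. We include a short proof of the form we need. The role of $K^{-1}\mathbf 1$ in deciding whether all examples are support vectors is known from Hsu et al. [5]; see also [10]. Differentiating an optimum in its feature scales is standard in kernel selection [11]. The sum rule (3) is modeled on the argument in demand theory that symmetry, semidefiniteness and homogeneity force goods to have substitutes [12]. Cross-entropy is only approximately homogeneous in the relevant sense, and Lemma 2(d) bounds the error.

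**On limitations.** Like the theorem of [3], our results concern the training optimum of a linearized network. The weight decay required by Theorem 1 is exponentially small in $\kappa^{3/2}/\varepsilon^2$, and we do not claim that this dependence is optimal. Theorem 2 leaves a null set of couplings unclassified.

## 5 Conclusion

Gradient starvation extends to any number of features and to strong coupling, under conditions that involve the labels. At small weight decay, the deciding condition is a negative entry of $K^{-1}\mathbf 1$. For a dominant feature at arbitrary weight decay, it is the ability of that feature to classify the training set alone.

## A Proofs of the Theorems and Lemmas

For an index $k$ in a group $g$, let $\omega_k=\sum_{l\in g}\alpha_l$. Direct differentiation gives $\alpha_k=e^{-m_k}(1-\omega_k)>0$. The Hessian $D$ is block diagonal with blocks $\operatorname{diag}(\alpha_g)-\alpha_g\alpha_g^T$. Hence

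$$0\preceq D\preceq\operatorname{diag}(\alpha),\qquad (D\mathbf 1)_k=\alpha_k(1-\omega_k),\qquad 0\prec G\preceq K.\tag{5}$$

Dividing $\lambda$ and all $t_j$ by $t_n$ leaves $m,z,L,\kappa,\varepsilon$ unchanged and multiplies $\Gamma$ by $t_n$. We therefore assume $t_n=1$ in A.2–A.5, so that $K\succeq I$ and $\lambda=e^{-L}$.

### A.1 Lemma 1: Reciprocity and Sum Rule

The optimal margins minimize $\ell(m)+\frac\lambda2m^TK^{-1}m$, so $K^{-1}m=\alpha(m)/\lambda$. The implicit function theorem applies because $K^{-1}+D/\lambda\succ0$. Since $\partial K^{-1}/\partial t_i=-u_iu_i^T/t_i^2$, it gives

$$\frac{\partial m}{\partial t_i}=\frac{z_i}{t_i^2}\,Gu_i.$$

Multiplying by $-(t_i/t_j)z_ju_j^T$ gives (2). The left side of (3) then equals

$$-\frac12\sum_{i,j}b_ib_j\,u_i^TGu_j\,(x_i^2+x_j^2-2x_ix_j).$$

This is the right side of (3), since $X^pa=\sum_ix_i^pb_iu_i$ for $p=0,1,2$. ∎

### A.2 Estimates at the Optimum

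Let $N=\{k:m_k>L\}$. Write $v_N$ for the vector $v$ with its entries outside $N$ set to zero.

**Lemma 2.** *Suppose that $t_n=1$ and $L\ge\max\{20,\log(n(C-1))\}$.*

*(a) $\|a\|^2\le2nL^2$, $\ \|m\|^2\le2\kappa nL^2$, and $\omega_k\le\sqrt2Le^{-L/2}<1/2$.*

*(b) All margins are positive, and $\|(L\mathbf 1-m)_+\|^2\le3nL$.*

*(c) $v^TGv\ge\frac12\|v_N\|^2$ for every $v$.*

*(d) If also $L\ge\sqrt\kappa$, then $\|Ga\|\le2\sqrt{\kappa n}$.*

*Proof.* (a) Compare the optimum with the margin vector $L\mathbf 1$, for which $\ell\le ne^{-L}=n\lambda$. This gives $m^TK^{-1}m\le n(L^2+2)\le2nL^2$. The two norm bounds follow from $a=K^{-1}m$ and $I\preceq K\preceq\kappa I$. By Cauchy–Schwarz, $\omega_k\le\sqrt{C-1}\,\lambda\|a\|\le\sqrt2Le^{-L/2}$.

(b) We have $e^{m_k}=(1-\omega_k)/\alpha_k>1$ and

$$m_k=L-\log a_k+\log(1-\omega_k).\tag{6}$$

Thus $(L-m_k)_+\le(\log 2a_k)_+\le\sqrt{2a_k}$. The sum of squares is at most $2\sqrt n\|a\|\le3nL$.

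(c) On $N$ we have $a_k\le e^{L-m_k}\le1$. By (5), $v_N^TG^{-1}v_N\le2\|v_N\|^2$. Cauchy–Schwarz now gives

$$\|v_N\|^4=(v^Tv_N)^2\le(v^TGv)\cdot2\|v_N\|^2.$$

(d) By (5), $a=D\mathbf 1/\lambda+r$ with $r_k=\omega_ka_k$. Since $2L^3e^{-L/2}\le1$ for $L\ge20$, part (a) gives

$$\|r\|\le2L^2e^{-L/2}\sqrt n\le\sqrt n/L\le\sqrt{n/\kappa}.$$

Hence $\|Gr\|\le\sqrt{\kappa n}$. Moreover,

$$GD/\lambda=I-GK^{-1}=K^{1/2}\big(I-K^{-1/2}GK^{-1/2}\big)K^{-1/2}.$$

The middle factor lies between $0$ and $I$, so $\|GD\mathbf 1/\lambda\|\le\sqrt{\kappa n}$. ∎

### A.3 Theorem 1: Gradient Starvation in Every Dimension

All parts of Lemma 2 apply, because $\varepsilon\le1\le\kappa$. Since $a$ is positive and $K\succeq I$,

$$\|m-L\mathbf 1\|\ge\|a-LK^{-1}\mathbf 1\|\ge\varepsilon L\sqrt n.$$

Put $R=\|m_N\|$. By Lemma 2(b) and $L\ge6/\varepsilon^2$,

$$R^2\ge\|(m-L\mathbf 1)_+\|^2\ge n(\varepsilon^2L^2-3L)\ge\tfrac12n\varepsilon^2L^2.\tag{7}$$

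Thus $\sqrt n\le\sqrt2R/(\varepsilon L)$. The margins outside $N$ lie in $(0,L]$, so also $\|m\|^2\le R^2+nL^2\le3R^2/\varepsilon^2$.

Taking $X=K$ in (3) gives

$$\sum_{i<j}\Gamma_{ij}(t_i-t_j)^2=m^TGm-(Ga)^TKm.$$

The first term is at least $R^2/2$ by Lemma 2(c). By Lemma 2(d), the second satisfies

$$|(Ga)^TKm|\le2\kappa^{3/2}\sqrt n\,\|m\|\le\frac{2\sqrt6\,\kappa^{3/2}}{\varepsilon^2L}R^2\le\frac{R^2}4.$$

The sum is therefore at least $R^2/4\ge n\varepsilon^2L^2/8$.

For the upper bound, Lemma 2(a) gives $m^TGm\le2\kappa^2nL^2$ and $R^2/4\le\kappa nL^2/2$. ∎

### A.4 Theorem 2: Two Phases

**The limit.** Let $\beta$ be the unique minimizer of $\frac12\beta^TK\beta-\mathbf 1^T\beta$ over $\beta\ge0$. It is characterized by $\beta\ge0$, $K\beta\ge\mathbf 1$, and $(K\beta)_k=1$ whenever $\beta_k>0$. It equals $K^{-1}\mathbf 1$ when that vector is nonnegative.

By Lemma 2(a), $a/L$ is bounded as $\lambda\to0$. Dividing (6) by $L$ shows that every limit point satisfies these three conditions. Therefore

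$$a/L\to\beta,\qquad m/L\to K\beta,\qquad b/L\to w:=U^T\beta.\tag{8}$$

Also, $D/\lambda=\operatorname{diag}(a)+O(\lambda\|a\|^2)$, so

$$G^{-1}=K^{-1}+\operatorname{diag}(a)+o(1).\tag{9}$$

**Generic couplings.** Let $\Pi_I=\sum_{i\in I}u_iu_i^T$. For a nonempty proper set $A$ of margin indices, let $\beta^A$ equal $(K_{AA})^{-1}\mathbf 1$ on $A$ and zero elsewhere. We claim that for almost every $U$,

$$(K\beta^A)_l-1\ne0,\qquad(\Pi_I\beta^A)_l\ne0\tag{10}$$

for all such $A$, all $l\notin A$, and all nonempty proper $I$.

Both expressions are real analytic on $O(n)$ and unchanged when a column of $U$ changes sign. It therefore suffices to find one $U$ at which they are nonzero. Pick $k\in A$, $i\in I$ and $j\notin I$, and set

$$u_i=\cos\phi\;e_k+\sin\phi\;e_l,\qquad u_j=-\sin\phi\;e_k+\cos\phi\;e_l.$$

Use the remaining coordinate vectors as the other columns. Then $K_{AA}$ is diagonal, and the two expressions equal $K_{lk}/K_{kk}-1$ and $\sin\phi\cos\phi/K_{kk}$. Both are nonzero for small $\phi>0$, which proves the claim.

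The same argument at the identity matrix shows that $K^{-1}\mathbf 1$ has no zero entry for almost every $U$. So cases (a) and (b) cover almost every coupling.

**Part (a).** Let $A$ be the support of $\beta$ and $B$ its complement. The set $A$ is nonempty because $K\beta\ge\mathbf 1$. The set $B$ is nonempty because otherwise $\beta=K^{-1}\mathbf 1$, contrary to $\varepsilon>0$. Thus $\beta=\beta^A$, and (10) gives $(K\beta)_l>1$ on $B$.

By (8), $a_k\to\infty$ on $A$, while $a_l\le e^{L-m_l}\to0$ on $B$. Block inversion in (9) gives $G\to G_0$, where $G_0$ equals the positive definite matrix $((K^{-1})_{BB})^{-1}$ on $B\times B$ and is zero elsewhere. Hence

$$L^{-2}\Gamma_{ij}\to-w_iw_j\,u_i^TG_0u_j.\tag{11}$$

Since $G_0\beta=0$,

$$L^{-2}\sum_{i\in I,\,j\notin I}\Gamma_{ij}\to-(\Pi_I\beta)^TG_0(\beta-\Pi_I\beta)=(\Pi_I\beta)^TG_0(\Pi_I\beta).$$

This is positive by (10). For small $\lambda$, every cut therefore contains an edge of the starvation graph.

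**Part (b).** Here (8) and (9) give $LG\to\operatorname{diag}(1/\beta_k)$, and the limit follows from (2).

Given a graph, define a skew-symmetric matrix $\Omega$ as follows. For $i<j$, put $\Omega_{ij}=-1$ if $\{i,j\}$ is an edge and $\Omega_{ij}=1$ otherwise. For $U=e^{\delta\Omega}$, both $\beta_i$ and $w_i$ equal $1/t_i+O(\delta)$, and

$$\sum_k\frac{U_{ki}U_{kj}}{\beta_k}=\delta\,\Omega_{ij}(t_i-t_j)+O(\delta^2).$$

For small $\delta>0$, the limit in (b) is thus positive on edges and negative on non-edges. These strict inequalities persist in a neighborhood of $U$. ∎

### A.5 Theorem 3: Starvation Is Typical

The positive constants $c_1,c_2,\dots$ depend only on $\kappa_0$ and $\nu_0$. Steps 1–3 describe events that have probability tending to one and do not involve $\lambda$.

Write $U=OU_0$, where $U_0$ is fixed and $O$ is Haar distributed among orthogonal maps fixing $\mathbf 1$. Let $\xi$ be a standard Gaussian vector with sample mean $\bar\xi$ and sample standard deviation $\sigma=\|\xi-\bar\xi\mathbf 1\|/\sqrt n$. Then $\hat\xi=(\xi-\bar\xi\mathbf 1)/\sigma$ is uniform on the sphere of radius $\sqrt n$ in $\mathbf 1^\perp$.

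**Step 1: $\varepsilon$ is bounded below.** The vector $q=K^{-1}\mathbf 1$ satisfies $\mathbf 1^Tq=n\bar q$ and $\|q\|^2=n(\bar q^2+\nu^2)$. By invariance, we may write $q=\bar q\mathbf 1+\nu\hat\xi$. The pair $(\bar q,\nu)$ lies in the compact set $[1/\kappa_0,1]\times[\nu_0,1]$.

Put $v=q_-$. The law of large numbers gives

$$\varepsilon^2=\|v\|^2/n=\mathbb E(\bar q+\nu\xi_1)_-^2+o_P(1)\ge c_1.$$

Since $L\ge\log n$, Theorem 1 and all parts of Lemma 2 apply for large $n$. This proves the first assertion.

**Step 2: $y=K^{-1}v$ satisfies $\|y\|_4\le c_2n^{1/4}$.** We have $\|y\|\le\|v\|\le\sqrt n$. Let $P$ be the orthogonal projection onto the span of $\mathbf 1,\hat\xi,v$.

The Gram matrix of these three vectors, divided by $n$, differs by $o_P(1)$ from the Gram matrix of the random variables $1$, $\xi_1$ and $(\bar q+\nu\xi_1)_-$. These variables are linearly independent, so by compactness the latter matrix is uniformly positive definite. Hence $Py$ is a combination of $\mathbf 1,\hat\xi,v$ with bounded coefficients. Each of the three has 4-norm $O(n^{1/4})$, so $Py$ does too.

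Given $q$, the law of $K$ is invariant under conjugation by orthogonal maps fixing $\mathbf 1$ and $q$. This includes all maps fixing the range of $P$ pointwise. Consequently $(I-P)y$, when nonzero, has a uniformly distributed direction in $\ker P$. Represent that direction by $(I-P)\xi'$, with $\xi'$ an independent standard Gaussian vector. With probability tending to one,

$$\|(I-P)\xi'\|\ge\sqrt n/2,\qquad\|(I-P)\xi'\|_4\le\|\xi'\|_4+\|P\xi'\|\le2n^{1/4}.$$

Thus $\|(I-P)y\|_4\le4n^{1/4}$.

**Step 3: every feature has weight on every large set.** We show that for each $p\in(0,1)$ there is $\eta>0$ such that

$$\sum_{k\in J}U_{kj}^2\ge p\eta^2/2\quad\text{for all }j\text{ and all }J\text{ with }|J|\ge pn.\tag{12}$$

The vector $\sqrt n\,u_j$ has the law of $\mu_j\mathbf 1+(1-\mu_j^2)^{1/2}\hat\xi$. On $[-1/2,1/2]$, the variable $\mu_j+(1-\mu_j^2)^{1/2}\xi_1$ has a density bounded by an absolute constant. Choose $\eta\le1/8$, independent of $\mu_j$, so that this variable lies in $[-4\eta,4\eta]$ with probability at most $p/4$.

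Except with exponentially small probability, $|\bar\xi|\le\eta$ and $|\sigma-1|\le\eta$. In that case $|\sqrt n\,U_{kj}|\le\eta$ implies $|\mu_j+(1-\mu_j^2)^{1/2}\xi_k|\le4\eta$. By Hoeffding's inequality, at most $pn/2$ indices satisfy the last condition, again except with exponentially small probability. A union bound over $j$ proves (12).

**Step 4: conclusion.** Since $v$ and $a$ are nonnegative, $y^Tm=v^Ta\ge0$. Also $y^T\mathbf 1=v^Tq=-n\varepsilon^2$. Split the inner product below over $N$ and its complement. Hölder's inequality and Lemma 2(a,b) give

$$n\varepsilon^2L\le y^T(m-L\mathbf 1)\le|N|^{1/4}\|y\|_4\sqrt{2\kappa n}\,L+n\sqrt{3L}.$$

By Steps 1 and 2, $|N|\ge c_3n$ for large $n$. Then (12) with $p=c_3$ and Lemma 2(c) give $u_j^TGu_j\ge c_4$ for all $j$.

For $j\in F$, take $x=e_j$ in (3). This yields $b_j^2\,u_j^TGu_j\le b_j\,u_j^TGa$, so $c_4|b_j|\le|u_j^TGa|$. By Lemma 2(d),

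$$\sum_{j\in F}z_j^2\le\kappa^2c_4^{-2}\|Ga\|^2\le4\kappa^3c_4^{-2}n.$$

Finally, $\|z\|^2=\|m\|^2\ge c_1nL^2/2$ by (7). ∎

### A.6 Theorem 4 and Corollary 1: One Strong Feature

For binary labels, $\alpha_k=1/(1+e^{m_k})$ and $D$ is diagonal. Its entry $D_{kk}=\alpha_k(1-\alpha_k)$ is a strictly decreasing function of $|m_k|$.

**An exact formula.** Assume only that $t_1>t_2=\dots=t_n=\tau$ and $u_1^T\mathbf 1>0$. Write $p_k=U_{k1}$. The equation $m=Ka$ becomes

$$m_k-\frac{\tau}{\lambda(1+e^{m_k})}=xp_k,\qquad x=(t_1-\tau)b_1.$$

The left side is an increasing bijection of $\mathbb R$. Hence $a_k=\varphi(xp_k)$, where $\varphi$ decreases strictly from $1/\lambda$ to $0$ and does not depend on $t_1$. It follows that

$$x=(t_1-\tau)\psi(x),\qquad\psi(x):=\sum_kp_k\varphi(xp_k).\tag{13}$$

The function $\psi$ is strictly decreasing and $\psi(0)>0$. So $x>0$, $b_1>0$, and $m_k$ is strictly increasing in $p_k$.

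Since $K^{-1}=I/\tau-(1/\tau-1/t_1)u_1u_1^T$, we have

$$(I/\tau+D/\lambda)\,Gu_1=c\,u_1,\qquad c=1+(1/\tau-1/t_1)\,u_1^TGu_1>0.$$

Put $h_k=(1/\tau+D_{kk}/\lambda)^{-1}$, which is strictly increasing in $|m_k|$. By (2),

$$\sum_{j\ge2}\Gamma_{1j}=-b_1(a-b_1u_1)^TGu_1=-c\,b_1\Big[\sum_ka_kp_kh_k-b_1\sum_kp_k^2h_k\Big].\tag{14}$$

Recall that $\sum_kp_k^2=1$ and $b_1=\sum_ka_kp_k$. If no $p_k$ vanishes, the bracket therefore equals

$$\sum_{k<l}p_k^2p_l^2\Big(\frac{a_k}{p_k}-\frac{a_l}{p_l}\Big)(h_k-h_l).\tag{15}$$

**Theorem 4.** If all $p_k$ are positive, then $m_k=\tau a_k+xp_k>0$. Thus $h_k$ increases strictly with $p_k$, while $a_k/p_k$ decreases strictly. So (15) is negative and (14) is positive. ∎

**Corollary 1.** For $|\delta|<1/\sqrt2$ we have $p_1>|p_2|$, so $m_1>m_2$ and $a_2>a_1$. Hence $z_2=\tau(p_1a_2-\delta a_1)>0$, and $dz_2/dt_1$ has the sign of $-\Gamma_{12}$. Theorem 4 settles the case $\delta>0$.

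For $\delta<0$, the inequalities $z_2=|\delta|m_1+p_1m_2>0$ and $m_1>m_2$ give $m_1>|m_2|$. Thus $h_1>h_2$. Also $a_1/p_1>0>a_2/p_2$. So (15) is positive and $\Gamma_{12}<0$. ∎

### A.7 Theorem 5: Dominant Feature

**(1) implies (3) and the formula (4).** Consider any sequence of strengths and weight decays with $t_1/\max\{t_2,\lambda\}\to\infty$. Let $\gamma=U_{k1}>0$ be the smallest entry of $u_1$. Since $a$ is positive, $z_1=t_1u_1^Ta\ge t_1\gamma\|a\|$. Hence

$$\|m-z_1u_1\|\le t_2\|a\|=o(z_1).$$

The identity $z_1=(t_1/\lambda)\,u_1^T\alpha(m)$ forces $z_1\to\infty$. Indeed, along a subsequence with $z_1$ bounded, $m$ would be bounded and the right side would diverge.

The minimum $\gamma$ is attained only at $k$. So eventually $a_l/a_k\le2e^{-c'z_1}$ for all $l\ne k$, where $c'>0$ depends only on $U$. Therefore

$$a=a_k(e_k+o(1)),\qquad t_1a_k\sim z_1/\gamma\to\infty,\qquad t_1a_l\to0\quad(l\ne k).$$

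Let $H=(\lambda D^{-1}+K)^{-1}$. Since $H\preceq D/\lambda$, we have $H_{ll}\le a_l=o(1/t_1)$ for $l\ne k$. Eventually $\alpha_k\le1/2$, and

$$H_{kk}\ge\frac1{(H^{-1})_{kk}}\ge\frac1{2/a_k+t_1}\ge\frac1{2t_1}.$$

As $H$ is positive definite, these bounds give $H=H_{kk}(e_ke_k^T+o(1))$. Substituting the Woodbury identity $G=K-KHK$ into (2) yields, for $i\ne j$,

$$\Gamma_{ij}=t_it_jb_ib_j\,u_i^THu_j=t_it_ja_k^2H_{kk}\big(U_{ki}^2U_{kj}^2+o(1)\big).$$

This is eventually positive. The sequence was arbitrary, so statement (3) follows.

Next, $\log(t_1/\lambda)=\log(t_1a_k)-\log\alpha_k\sim\gamma z_1$. Hence $a_k\sim\log(t_1/\lambda)/(\gamma^2t_1)$. Together with $z_j=t_jb_j\sim t_jU_{kj}a_k$, this proves (4).

**(3) implies (2).** This is immediate.

**(2) implies (1).** Suppose that $u_1$ has a negative entry. Take $t_2=\dots=t_n=1$, and fix $\lambda$ with $L\ge\max\{20,\log n\}$. By Lemma 2(a), the margins are bounded below by a positive constant, uniformly in $t_1$.

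Use the notation of A.6. Now $\psi(+\infty)=\lambda^{-1}\sum_{p_k<0}p_k<0$, so $\psi$ has a unique zero $x_0>0$. By (13), $0<x<x_0$. As $t_1\to\infty$, we get $b_1=\psi(x)\to0$ and $x\to x_0$.

The bracket in (14) therefore tends to $\sum_ka_kp_kh_k$ evaluated at $x_0$, where $\sum_ka_kp_k=0$. At $x_0$ the margins are positive and strictly increasing in $p_k$. So every $h_k$ with $p_k>0$ exceeds every $h_l$ with $p_l<0$, and the limit is positive. Thus $\sum_{j\ge2}\Gamma_{1j}<0$ for all large $t_1$, and statement (2) fails. ∎

### A.8 Proposition 1: Limits of the Results

**(a)** Take $\lambda=t_1=1$ and $U=e^{\delta\Omega}$, where $\Omega$ is skew-symmetric with $\Omega_{12}=\Omega_{13}=1$ and $\Omega_{23}=-1$. As $t_2,t_3\to0$, the margins tend to $\zeta u_1$, where $\zeta$ is the unique solution of $\zeta=u_1^T\alpha(\zeta u_1)$. This solution has a positive limit as $\delta\to0$.

At $m=\zeta u_1$ and for small $\delta>0$, we thus have $b>0$, $D_{11}-\frac14\le-c$ for a constant $c>0$, and $D_{kk}-\frac14=O(\delta^2)$ for $k=2,3$. For $i\ne j$,

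$$(U^TDU)_{ij}=\sum_kU_{ki}U_{kj}\big(D_{kk}-\tfrac14\big)\le-c\,U_{1i}U_{1j}+O(\delta^3)<0.$$

Fix such a $\delta$. The signs of $b$ and of these entries persist for small $t_2,t_3>0$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. So $U^TGU=(S^{-2}+U^TDU)^{-1}$ is nonnegative, and all $\Gamma_{ij}\le0$ by (2).

On the other hand, $U_{23}<0$ and $u_3^T\mathbf 1>0$. Hence $(K^{-1}\mathbf 1)_2=\sum_jU_{2j}(u_j^T\mathbf 1)/t_j$ is negative when $t_3/t_2$ is small.

**(b)** Take $t_2=\dots=t_n=1$ and $U=e^{\delta\Omega}$, where $\Omega_{k1}=1=-\Omega_{1k}$ for $k\ge2$ and all other entries vanish. For small $\delta>0$, the vectors $u_1$ and $U^T\mathbf 1$ are positive, $U_{11}$ is the unique largest entry of $u_1$, and $U_{1j}<0$ for $j\ge2$. We have

$$K^{-1}\mathbf 1=\mathbf 1-(1-1/t_1)(u_1^T\mathbf 1)\,u_1.$$

Since $U_{11}\,u_1^T\mathbf 1>\|u_1\|^2=1$, there is a value of $t_1$ at which the first entry vanishes and the others are positive. At that value, $w=S^{-2}U^T\mathbf 1$ is positive.

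Increase $t_1$ slightly, so that $\varepsilon>0$. The minimizer $\beta$ is continuous in $K$, so $w$ stays positive and $B=\{1\}$. Also $(K\beta)_1>1$, since otherwise $\beta=K^{-1}\mathbf 1$. Thus (11) applies, and its limit is $-w_iw_jU_{1i}U_{1j}/(K^{-1})_{11}$. This is positive for the $n-1$ pairs containing feature 1 and negative for all other pairs.

**(c)** Let $u_1$ have distinct positive entries, with the smallest at index $k$. For $n\ge3$, the vectors $u_1,\mathbf 1,e_k$ are linearly independent. We can therefore choose $u_2\perp u_1$ with $u_2^T\mathbf 1>0>U_{k2}$. After a small perturbation, $U$ satisfies the hypotheses of Theorem 5.

Fix $\lambda$ and $t_2=\dots=t_n=1$. At $t_1=1$, the margins are equal and positive, so $z_2>0$. For large $t_1$, formula (4) gives $z_2<0$. Hence $z_2^2$ vanishes at some $t_1>1$ and is positive later. Its derivative is positive somewhere in between, and there $\Gamma_{12}<0$. ∎
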